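\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\pr}[1]{\Pr\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}

\title{One Short Proof for Two Families of Streaming PCA Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem of \citet{LLL16} for Oja's algorithm with $k$ principal components and learning
rate $c/n$. We give a short proof which treats about $n/c$ consecutive updates as one step of the block power method.
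The proof uses McDiarmid's inequality, the triangle inequality, a bound on the Gaussian start, and one induction. It
recovers the full theorem, including the guarantee at all late steps simultaneously. It also removes a factor of $k$
from the main term and allows a burn-in that is polynomial, instead of exponential, in the inverse eigengap. The same
lemmas yield the companion theorem on dynamic block sizes.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) asks for the span of the top $k$ eigenvectors of a $d\times d$ covariance matrix. In
the memory-restricted streaming setting, each sample is seen once and only $\cO(kd)$ numbers may be kept. \citet{LLL16}
compared two families of algorithms for this task under the spectral error: stochastic gradient descent (SGD), which
updates after every sample, and block power methods, which update after every block of samples.

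Their main theorem concerns the SGD family. It bounds the sample complexity of the algorithm of \citet{OK85}, which they
call SPCA, for every $k$ and with a decaying learning rate. Their proof runs the rank-one martingale analysis of
\citet{BDF13} at each point of an $\epsilon$-net, over a special first epoch followed by three phases.

Later analyses obtain sharper rates, with considerable work. \citet{AL17} and \citet{HNW21} use two-phase learning
rates, and \citet{XL26} use a constant one. All three follow a matrix-valued tangent from sample to sample, and so must
control the inverse of a random matrix along the trajectory. \citet{PRS26} avoid the inverse by passing to the $k$-th
exterior power, where the problem has rank one. They then need a rank-one analysis and an anti-concentration bound for
the lifted starting point. Their bound (Theorem~1 there) is for one fixed step and has a factor $\binom{d}{k}$ in its
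transient term, so it does not directly give the theorem considered here.

The block family \citep{MCJ13,HP14} is much easier to analyze. The random matrix applied in a block does not depend on
the current estimate, and once it is known to be near its mean, the rest is deterministic. The idea of treating SGD in
the same way is not ours. \citet{HW20} proposed studying Oja's algorithm through concentration of matrix products, and
sharper product inequalities were proved by \citet{HNTW20} and \citet{KMS20}. Closest to our work, \citet{BJSY22} group
Oja's updates into virtual blocks whose length is the inverse of the learning rate. They consider a constant learning
rate in a drifting spiked model, and bound the final error by combining the inequality of \citet{HNTW20} with an
analysis of the power method under drift.

We show that virtual blocks prove the whole theorem of \citet{LLL16}, and that elementary tools are enough. Two
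observations keep the proof short. First, each update has rank one, so a block has bounded differences in the Frobenius
norm and a scalar inequality controls it. Second, a power step at tangent $t$ tolerates noise proportional to
$\min(t,1/t)$, so one induction covers both the escape from the random start and the final convergence. No net, phase,
stopping time, exterior power or matrix concentration inequality is needed. We collect the tools in
Section~\ref{sec:pre} and prove the theorem in Section~\ref{sec:sgd}. Section~\ref{sec:bpm}, which that proof does not
use, derives the theorem of \citet{LLL16} for the block family from the same tools.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Let $1\le k<d$. Our
assumption is that of \citet{LLL16}, except that only one eigengap has to be positive.

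\begin{assumption}
The samples $\bx_n\in\R^d$ are independent and identically distributed, with $\|\bx_n\|\le1$ and
$\E[\bx_n\bx_n^\top]=A$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $A$ satisfy $\lambda_k>\lambda_{k+1}$.
\end{assumption}

Put $\lambda=\lambda_k$ and $\hat\lambda=\lambda_{k+1}$, so that $0\le\hat\lambda<\lambda\le1$. Take an orthonormal
eigenbasis of $A$, and let $U$ hold its first $k$ vectors and $V$ the others. For a $d\times k$ matrix $Q$ of rank $k$,
define
\[
\tan(U,Q)=\sup_{\by}\frac{\|V^\top\by\|}{\|U^\top\by\|}\in[0,\infty],
\]
where $\by$ ranges over the nonzero vectors in the column space of $Q$. The spectral error of an estimate $Q_n$ with
orthonormal columns is
\[
\Phi_n=\max_{\|\bv\|=1}\left(1-\|U^\top Q_n\bv\|^2\right)=\max_{\|\bv\|=1}\|V^\top Q_n\bv\|^2\le\tan(U,Q_n)^2 .
\]

We use three simple facts. The first, proved in Appendix~\ref{app:start}, bounds the tangent of a matrix
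$S_0\sim\mathcal N(0,1)^{d\times k}$ with independent standard normal entries.

\begin{lemma}\label{lem:start}
For any $R>0$, $\pr{\tan(U,S_0)>R}\le4\sqrt{kd}/R$.
\end{lemma}

The second describes one noisy power step. It is a variant of a lemma of \citet{HP14}, and we prove it from the triangle
inequality in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
Let $p$ be a nonzero polynomial with nonnegative coefficients, $B$ a $d\times d$ matrix, $q\in[1/2,1)$ and $t>0$. Suppose
\[
p(\hat\lambda)\le q^3p(\lambda)\qquad\text{and}\qquad \|B-p(A)\|\le\frac{1-q}{4}\,p(\lambda)\min(t,1/t).
\]
If $\tan(U,Q)\le t$, then $BQ$ has rank $k$ and $\tan(U,BQ)\le qt$.
\end{lemma}

The third is a standard consequence of McDiarmid's inequality, derived in Appendix~\ref{app:dev}.

\begin{lemma}\label{lem:dev}
Let $B$ be a matrix-valued function of finitely many independent samples. Suppose that replacing the $j$-th sample
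changes $B$ by at most $b_j$ in Frobenius norm, and let $\sigma^2=\sum_jb_j^2$. Then for any $u\ge1$,
$\pr{\|B-\E B\|>2\sigma u}\le e^{-2u^2}$.
\end{lemma}

\section{Stochastic Gradient Descent}\label{sec:sgd}

\begin{algorithm}[t]
\caption{SPCA}\label{algo:spca}
\begin{algorithmic}[1]
\STATE draw $S_0\sim\mathcal N(0,1)^{d\times k}$ and orthonormalize its columns to get $Q_{n_0}$
\FOR{$n=n_0+1,n_0+2,\dots$}
\STATE orthonormalize the columns of $(I+\gamma_n\bx_n\bx_n^\top)Q_{n-1}$ to get $Q_n$
\ENDFOR
\end{algorithmic}
\end{algorithm}

SPCA is shown in Algorithm~\ref{algo:spca}. Its learning rate is
\[
\gamma_n=\frac cn,\qquad\text{where } c=\frac{c_0}{\lambda-\hat\lambda}\text{ and $c_0\ge12$ is a constant.}
\]
In particular $c\ge12$. The random start is placed at step $n_0$. This is the convention, taken from \citet{BDF13},
under which \citet[Section~3.1]{LLL16} establish their theorem; neither their proof nor ours covers $n_0=0$. They choose
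$n_0=\hat c^{\,c}k^3d^2\log d$ for a large constant $\hat c$, and their failure probability is a small constant. We allow
this $n_0$ as well as much smaller ones.

\begin{theorem}\label{thm:sgd}
Let $\delta\in(0,1)$ and $K=2400^2c^3$, and let $n_0\ge3$ be any integer with
\begin{equation}\label{eq:n0}
n_0/\ln n_0\ge25Kkd/\delta^2 .
\end{equation}
With probability at least $1-\delta$, SPCA has $\Phi_n\le(K\ln n)/n$ for all $n\ge n_0^3$. On the same event, for every
$\rho\in(0,1)$, it has $\Phi_n\le\rho$ for all
\[
n\ge N=n_0^3+\frac{4K\ln(1/\rho)}{\rho}.
\]
\end{theorem}

Let us check that this contains Theorem~1 of \citet{LLL16}. Their $n_0$ has
$n_0/\ln n_0\ge\sqrt{n_0}\ge\hat c^{\,c/2}kd/2$, so (\ref{eq:n0}) holds once $\hat c$ exceeds a constant depending only on
$\delta$. For this $n_0$,
\[
N\le\left(2^{1/(\lambda-\hat\lambda)}kd\right)^{\cO(1)}+\cO\left(\frac{\log(1/\rho)}{\rho(\lambda-\hat\lambda)^3}\right),
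\]
which is their bound without the factor $k$ in the second term. With the smallest $n_0$ allowed by (\ref{eq:n0}), the
first term becomes polynomial in $d$, $1/\delta$ and $1/(\lambda-\hat\lambda)$.

\subsection{Proof of Theorem~\ref{thm:sgd}}

Let $\eta_n=\sqrt{(K\ln n)/n}$. Condition (\ref{eq:n0}) says that $5\sqrt{kd}\,\eta_{n_0}\le\delta$, and it implies
$n_0\ge K\ge c$. Orthonormalization preserves column spaces, so for $n_0\le m<n$ the matrix $Q_n$ has the same column
space as $B_{m,n}Q_m$, where
\[
B_{m,n}=(I+\gamma_n\bx_n\bx_n^\top)\cdots(I+\gamma_{m+1}\bx_{m+1}\bx_{m+1}^\top).
\]
By independence, $\E B_{m,n}=p_{m,n}(A)$ for the polynomial $p_{m,n}(s)=\prod_{j=m+1}^n(1+\gamma_js)$. When the block has
about $n/c$ steps, its learning rates have a bounded sum, and the product is close to its mean. This is the content of
the next lemma, proved in Appendix~\ref{app:block}.

\begin{lemma}\label{lem:block}
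Suppose $m\ge n_0$ and $1/c\le1-m/n\le3/c$. Then $p_{m,n}(\hat\lambda)\le(m/n)^3p_{m,n}(\lambda)$, and with probability at
least $1-1/n^2$,
\begin{equation}\label{eq:good}
\|B_{m,n}-p_{m,n}(A)\|\le\eta_n/(4c).
\end{equation}
\end{lemma}

Call a step $n$ \emph{late} if $(1-1/c)n\ge n_0$. To each late $n$ we attach one block ending at $n$, by setting
\[
m(n)=\begin{cases}n_0&\text{if }(1-3/c)n\le n_0,\\ \lfloor(1-1/c)n\rfloor&\text{otherwise.}\end{cases}
\]
Since $n\ge c$, both cases give $1/c\le1-m(n)/n\le3/c$. In the second case $m(n)$ is itself late, because
$(1-1/c)m(n)\ge(1-2/c)n-1\ge(1-3/c)n>n_0$.

Consider the event that $\tan(U,Q_{n_0})\le1/\eta_{n_0}$ and that (\ref{eq:good}) holds with $m=m(n)$ for every late $n$.
By Lemmas~\ref{lem:start} and~\ref{lem:block} and a union bound, it fails with probability at most
\[
4\sqrt{kd}\,\eta_{n_0}+\sum_{n>n_0}\frac1{n^2}\le4\sqrt{kd}\,\eta_{n_0}+\frac1{n_0}\le5\sqrt{kd}\,\eta_{n_0}\le\delta .
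\]
We assume this event from now on. The rest of the proof is deterministic.

We claim that for $n=n_0$ and for every late $n$,
\begin{equation}\label{eq:claim}
\tan(U,Q_n)\le r_n,\qquad\text{where } r_n=\max\left(\eta_n,\ \frac{n_0}{n\,\eta_{n_0}}\right).
\end{equation}
This holds at $n_0$ by assumption. Let $n$ be late and $m=m(n)$, so that $\tan(U,Q_m)\le r_m$ by induction. The sequence
$\eta_n$ is decreasing and $\eta_{n_0}\le1$, so
\[
\eta_n\le r_m\le1/\eta_{n_0}\le1/\eta_n,
\]
that is, $\min(r_m,1/r_m)\ge\eta_n$. Also $1-m/n\ge1/c$ and $p_{m,n}(\lambda)\ge1$. By Lemma~\ref{lem:block}, we may
therefore apply Lemma~\ref{lem:step} to $B_{m,n}$ with $p=p_{m,n}$, $q=m/n\ge3/4$ and $t=r_m$. It gives
\[
\tan(U,Q_n)\le\frac mn\,r_m\le r_n,
\]
where the last inequality holds because $nr_n$ is nondecreasing. This proves (\ref{eq:claim}).

It remains to read off the bounds. Every $n\ge n_0^3$ is late and satisfies
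$n_0/(n\eta_{n_0})\le n_0^{3/2}/n\le n^{-1/2}\le\eta_n$. Hence $\Phi_n\le r_n^2=(K\ln n)/n$. Now let $n\ge N$. If
$\rho\ge1/K$, then $n\ge K^3$ gives $\Phi_n\le(3\ln K)/K^2\le\rho$. If $\rho<1/K$, then $x=4K\ln(1/\rho)/\rho$ lies in
$[3,\rho^{-4}]$, and $n\ge x$ gives $\Phi_n\le(K\ln x)/x\le\rho$. \qed

\section{Block-Wise Power Method}\label{sec:bpm}

The second algorithm of \citet{LLL16}, DBPCA, obtains $Q_0$ by orthonormalizing $S_0$. It then obtains $Q_i$ by
orthonormalizing $F_iQ_{i-1}$, where $F_i$ is the average of $\bx_n\bx_n^\top$ over a fresh block $I_i$ of samples. Fix
constants $\delta\in(0,1/2)$ and $C\ge256$. The block sizes are given by\footnote{\citet{LLL16} write $\gamma$ for our
$q$. They print $\varepsilon_0$ as a multiple of $1/\sqrt{kd}$, which is their bound on the initial cosine. A bound on
the initial tangent requires the reciprocal, as used here.}
\[
\bar\lambda=\max(\hat\lambda,\lambda/4),\qquad q=(\bar\lambda/\lambda)^{1/4},\qquad
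\triangle=(\lambda-\bar\lambda)/4,\qquad \varepsilon_i=\frac{4\sqrt{kd}}{\delta}\,q^i,
\]
\[
\beta_i=q\min\left(\frac1{\sqrt{1+\varepsilon_{i-1}^2}},\ \varepsilon_{i-1}\right),\qquad
\delta_i=\frac{\delta}{2i^2},\qquad |I_i|=\left\lceil\frac{C\ln(d/\delta_i)}{(\triangle\beta_i)^2}\right\rceil .
\]

\begin{theorem}[\citealp{LLL16}, Theorem~2]\label{thm:block}
For any $0<\varepsilon\le1/\sqrt{kd}$, with probability at least $1-2\delta$, DBPCA has $\tan(U,Q_i)\le\varepsilon$ for all
$i\ge L$, where
\[
L\le\cO\left(\frac{\lambda}{\lambda-\hat\lambda}\log\frac d\varepsilon\right)\qquad\text{and}\qquad
\sum_{i=1}^L|I_i|\le\cO\left(\frac{\lambda\log(dL)}{\varepsilon^2(\lambda-\hat\lambda)^3}\right).
\]
\end{theorem}

The original proof of this theorem is already short, and we keep its outline. We include it to show that both families
rest on the same three lemmas.

\subsection{Proof of Theorem~\ref{thm:block}}

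The definitions give $q^2\ge1/2$, $\hat\lambda\le q^3\lambda$ and
$(1-q)\lambda\ge(1-q^4)\lambda/4=\triangle\ge3(\lambda-\hat\lambda)/16$. Apply Lemma~\ref{lem:dev} to $F_i$ with
$b_j=2/|I_i|$ and $u^2=\ln(d/\delta_i)$. With probability at least $1-\delta_i$,
\[
\|F_i-A\|\le\frac{\triangle\beta_i}{4}\le\frac{1-q}{4}\,\lambda\min(\varepsilon_{i-1},1/\varepsilon_{i-1}).
\]
By Lemma~\ref{lem:start} and a union bound, with probability at least $1-2\delta$ this holds for all $i$ and
$\tan(U,Q_0)\le\varepsilon_0$. Lemma~\ref{lem:step} with $p(s)=s$ then gives $\tan(U,Q_i)\le\varepsilon_i$ for all $i$.

Let $L$ be the first index with $\varepsilon_L\le\varepsilon$, so that
$L\le1+(\lambda/\triangle)\ln(\varepsilon_0/\varepsilon)$. Summing two geometric series and using
$\varepsilon_0\le\cO(1/\varepsilon)$, we get
\[
\sum_{i=1}^L\beta_i^{-2}\le4\sum_{i=0}^{L-1}\left(\varepsilon_i^2+\varepsilon_i^{-2}\right)
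\le\frac{4(\varepsilon_0^2+\varepsilon^{-2})}{1-q^2}\le\cO\left(\frac{\lambda}{\triangle\varepsilon^2}\right).
\]
Multiplying by $\cO(\log(dL)/\triangle^2)$ bounds the number of samples. \qed

\section{Conclusion}

SPCA with learning rate $c/n$ is a block power method whose blocks grow geometrically, just as those of DBPCA eventually
do. This view gives both convergence theorems of \citet{LLL16} from the same elementary lemmas. It also explains why both
have a cubic dependence on the inverse eigengap: the errors of successive blocks are added without using any
cancellation between them. Our argument does not reach the quadratic dependence obtained by the longer analyses of
\citet{AL17}, \citet{HNW21} and \citet{PRS26}.

\begin{thebibliography}{99}

\bibitem[Allen-Zhu and Li(2017)]{AL17}
Z.~Allen-Zhu and Y.~Li. First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal rate.
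In \emph{FOCS}, 2017.

\bibitem[Balsubramani et~al.(2013)]{BDF13}
A.~Balsubramani, S.~Dasgupta, and Y.~Freund. The fast convergence of incremental PCA. In \emph{NIPS}, 2013.

\bibitem[Bienstock et~al.(2022)]{BJSY22}
D.~Bienstock, M.~Jeong, A.~Shukla, and S.-Y.~Yun. Robust streaming PCA. In \emph{NeurIPS}, 2022. arXiv:1902.03223.

\bibitem[Hardt and Price(2014)]{HP14}
M.~Hardt and E.~Price. The noisy power method: a meta algorithm with applications. In \emph{NIPS}, 2014.

\bibitem[Henriksen and Ward(2020)]{HW20}
A.~Henriksen and R.~Ward. Concentration inequalities for random matrix products.
\emph{Linear Algebra and its Applications}, 594:81--94, 2020.

\bibitem[Huang et~al.(2020)]{HNTW20}
D.~Huang, J.~Niles-Weed, J.~A.~Tropp, and R.~Ward. Matrix concentration for products. arXiv:2003.05437, 2020.

\bibitem[Huang et~al.(2021)]{HNW21}
D.~Huang, J.~Niles-Weed, and R.~Ward. Streaming $k$-PCA: efficient guarantees for Oja's algorithm, beyond rank-one
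updates. In \emph{COLT}, 2021. arXiv:2102.03646.

\bibitem[Kathuria et~al.(2020)]{KMS20}
T.~Kathuria, S.~Mukherjee, and N.~Srivastava. On concentration inequalities for random matrix products.
arXiv:2003.06319, 2020.

\bibitem[Li et~al.(2016)]{LLL16}
C.-L.~Li, H.-T.~Lin, and C.-J.~Lu. Rivalry of two families of algorithms for memory-restricted streaming PCA.
In \emph{AISTATS}, 2016. arXiv:1506.01490.

\bibitem[McDiarmid(1989)]{McD89}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge
University Press, 1989.

\bibitem[Mitliagkas et~al.(2013)]{MCJ13}
I.~Mitliagkas, C.~Caramanis, and P.~Jain. Memory limited, streaming PCA. In \emph{NIPS}, 2013.

\bibitem[Oja and Karhunen(1985)]{OK85}
E.~Oja and J.~Karhunen. On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random
matrix. \emph{Journal of Mathematical Analysis and Applications}, 106:69--84, 1985.

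\bibitem[Pham et~al.(2026)]{PRS26}
T.~Pham, A.~Rinaldo, and P.~Sarkar. Streaming PCA: averaging from a geometric perspective. arXiv:2609.23332, 2026.

\bibitem[Sankar et~al.(2006)]{SST06}
A.~Sankar, D.~A.~Spielman, and S.-H.~Teng. Smoothed analysis of the condition numbers and growth factors of matrices.
\emph{SIAM Journal on Matrix Analysis and Applications}, 28:446--476, 2006.

\bibitem[Xu and Li(2026)]{XL26}
H.~Xu and H.~Li. Inference and uncertainty quantification for streaming $r$-PCA. arXiv:2608.18374, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:start}}\label{app:start}

We use a Gaussian test vector as in \citet{SST06}, and the bound $\pr{|\xi|<s}\le s$ for a standard normal $\xi$. The
matrices $G=U^\top S_0$ and $H=V^\top S_0$ are independent and standard Gaussian, and almost surely
$\tan(U,S_0)=\|T\|$ with $T=HG^{-1}$. Let $\bz\sim\mathcal N(0,I_k)$ be independent of them. If $\bv$ is a top right
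singular vector of $T$, then $\|T\bz\|\ge\|T\|\,|\bv^\top\bz|$. Hence
\[
\pr{\|T\|>R}\le2\pr{\|T\bz\|>R/2}.
\]
By the rotation invariance of $G$, $\|T\bz\|$ has the same law as $\|\bz\|\,\|T\be_1\|$. Choose a unit vector $\bw$
orthogonal to the last $k-1$ rows of $G$ and depending only on them. Then $G\bw=\xi\be_1$, where $\xi$ is standard normal
and independent of $(\bw,H,\bz)$. Thus $T\be_1=H\bw/\xi$, and
\[
\pr{\|T\bz\|>R/2}=\pr{|\xi|<\frac{2\|\bz\|\,\|H\bw\|}{R}}\le\frac{2\,\E\|\bz\|\;\E\|H\bw\|}{R}\le\frac{2\sqrt{kd}}R .
\]

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Dividing $p$ and $B$ by $p(\lambda)$, we may assume $p(\lambda)=1$. Put $h=(1-q)/2$. Take a nonzero $\by$ in the column
space of $Q$, scaled so that $\|U^\top\by\|=1$. Then $\|V^\top\by\|\le t$ and $\|\by\|\le2\max(1,t)$, so
$\|(B-p(A))\by\|\le h\min(1,t)$. Since $p$ is nonnegative and nondecreasing on $[0,\infty)$, the triangle inequality
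gives
\[
\|U^\top B\by\|\ge1-h>0\qquad\text{and}\qquad\|V^\top B\by\|\le(q^3+h)\,t .
\]
The first bound shows that $BQ$ has rank $k$. The ratio of the two is at most $qt$, because
$q(1-h)-(q^3+h)=(1-q^2)(q-1/2)\ge0$.

\section{Proof of Lemma~\ref{lem:dev}}\label{app:dev}

Let $Z=\|B-\E B\|_F$, and let $D_j$ be the change in the conditional expectation of $B$ when the $j$-th sample is
revealed. The $D_j$ sum to $B-\E B$, are orthogonal in expectation, and satisfy $\|D_j\|_F\le b_j$. So
$\E Z^2\le\sigma^2$, and $\E Z\le\sigma$. The inequality of \citet{McD89} states that a real function $Z$ of independent
variables, which changes by at most $b_j$ when the $j$-th variable is replaced, satisfies
$\pr{Z>\E Z+\sigma u}\le e^{-2u^2}$ for $u>0$. Our $Z$ is such a function. The lemma follows from $\|B-\E B\|\le Z$ and
$\sigma+\sigma u\le2\sigma u$.

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

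For $m<j\le n$ we have $\gamma_j\lambda\le1$, since $m\ge c$. Therefore
\[
\frac{1+\gamma_j\hat\lambda}{1+\gamma_j\lambda}=1-\frac{c_0/j}{1+\gamma_j\lambda}\le1-\frac3j\le\left(\frac{j-1}{j}\right)^3,
\]
and the product of the right-hand sides telescopes to $(m/n)^3$.

Next, $n-m\le3n/c\le n/4$, so $\gamma_j\le4c/(3n)$ and $\sum_j\gamma_j\le4$. Replacing $\bx_j$ changes one factor of
$B_{m,n}$ by at most $2\gamma_j$ in Frobenius norm. The spectral norms of the other factors multiply to at most
$\prod_i(1+\gamma_i)\le e^4$. As $\|XYZ\|_F\le\|X\|\,\|Y\|_F\|Z\|$, Lemma~\ref{lem:dev} applies with $b_j=2e^4\gamma_j$ and
\[
\sigma^2=4e^8\sum_j\gamma_j^2\le4e^8\cdot4\cdot\frac{4c}{3n}\le\frac{300^2c}{n}.
\]
Taking $u=\sqrt{\ln n}$, we get $\|B_{m,n}-p_{m,n}(A)\|\le600\sqrt{(c\ln n)/n}=\eta_n/(4c)$ with probability at least
$1-1/n^2$.

\end{document}
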